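# A short proof of the parameterized hardness of periodic timetabling

Claude

*Autonomous unpublished manuscript*

**Abstract** Periodic timetables in public transport are commonly modeled by the periodic event scheduling problem (PESP). Lindner and Reisch proved that deciding feasibility, with the period time given in binary as part of the input, is NP-complete on networks of treewidth 2, branchwidth 2, or carvingwidth 3. They obtained the same for the optimization of reduced instances, with carvingwidth 6 in place of 3. They also showed that feasibility is W[1]-hard with respect to vertex cover number and treewidth, even for a unary period time. We derive all of these results from one lemma on parallel activities and two short reductions, from PARTITION and from CLIQUE. A telescoping choice of weights lets each reduction handle feasibility and reduced optimization at once. As a by-product, the carvingwidth bound for weighted reduced instances drops from 6 to 3, and W[1]-hardness extends to these instances.

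**Keywords** Periodic event scheduling problem · Periodic timetabling · Treewidth · Carvingwidth · W[1]-hardness

**Mathematics Subject Classification** 68Q17 · 68Q27 · 90B20 · 90B35

## 1 Introduction

Many railway and bus services repeat with a period time $T$. In the *periodic event scheduling problem* (PESP, Serafini & Ukovich, 1989), their arrivals and departures are the vertices of a directed graph. The task is to assign times modulo $T$ to the vertices so that the time difference along each arc respects given bounds. Deciding whether this is possible is NP-complete for every fixed $T\ge 3$ (Odijk, 1994). Minimizing the weighted slack is NP-hard even on *reduced* instances, where every integral assignment is feasible (Nachtigall, 1993).

Lindner and Reisch (2022) asked whether a tree-like network makes these problems easy. Their main result is a negative answer in two parts, with $T$ belonging to the input:

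- With numbers in binary, feasibility is NP-complete for treewidth 2, branchwidth 2, or carvingwidth 3. Reduced optimization is NP-complete for treewidth 2, branchwidth 2, or carvingwidth at most 6 (their Theorems 4.6, 4.7, 4.14 and 4.17).
- Even with $T$ in unary, feasibility is W[1]-hard with respect to vertex cover number, treewidth, branchwidth, or diameter (their Theorem 4.23 and Corollary 4.25).

For the first part, they encode SUBSET SUM in a network and modify that network to lower its carvingwidth. They then pass to reduced instances by a transformation of Nachtigall (1993), which doubles every arc, and examine the widths again. For the second part, they encode LIST COLORING and import its W[1]-hardness with respect to vertex cover number from Fiala et al. (2011). We know of no other proof.

Our proof needs neither Nachtigall's transformation nor any result on colorings, and it uses one network for each part. The tool is Lemma 2.5 in Sect. 2. Parallel arcs can confine a time difference to a prescribed finite set. This is a standard modeling device (Liebchen & Möhring, 2007, §3.3), and we take the bounds in the form used by Lindner and Reisch (2022, §4.2.1). The additional observation, which we have not found in the literature, concerns the weights. If each arc is weighted by the length of the gap it excludes, then the objective alone enforces the same condition. Reduced instances therefore require no separate treatment.

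After recalling the parameters in Sect. 3, we give the two reductions in Sect. 4. The first retains two ideas of Lindner and Reisch: two-valued differences are placed around a cycle, and arcs of duration zero keep the degree at 3. For feasibility at treewidth 2 taken alone, it is essentially their argument. The gain is that the same network now settles all six NP-completeness statements.

The second reduction starts directly from CLIQUE. Its closest relative is a reduction of Fichte et al. (2026, Theorem 3) for non-periodic temporal constraints, which also selects vertices through differences to a reference variable. That reduction uses Sidon sets, as do earlier ones by Dabrowski et al. (2024). Here, two-digit numbers suffice. Section 5 concludes.

## 2 The periodic event scheduling problem

### 2.1 Feasibility and reduced optimality

A PESP instance consists of

- a directed graph $G$, possibly with parallel arcs, whose vertices $V(G)$ are called *events* and whose arcs $A(G)$ are called *activities*,
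- a *period time* $T\in\mathbb N$,
- *bounds* $\ell,u\in\mathbb Z^{A(G)}$ with $0\le\ell<T$ and $\ell\le u$,
- *weights* $w\in\mathbb Q_{\ge0}^{A(G)}$.

We write $[z]_T$ for the representative of $z$ modulo $T$ in $[0,T)$.

**Definition 2.1** Let $\pi\in[0,T)^{V(G)}$. The *tension* $x_a$ of an activity $a$ from $i$ to $j$ is the unique number in $[\ell_a,\ell_a+T)$ congruent to $\pi_j-\pi_i$ modulo $T$. The *slack* is $y:=x-\ell$. We call $\pi$ a *periodic timetable* if $x\le u$.

Often any congruent value in $[\ell_a,u_a]$ is admitted as a tension. Taking the smallest one changes neither feasibility nor the minimum of $w^ty$.

**Definition 2.2** $T$-PESP-FEASIBILITY asks whether $(G,T,\ell,u)$ has a periodic timetable. $T$-RPESP-OPTIMALITY asks, for an instance with $u\ge\ell+T-1$ and a number $M$, whether some periodic timetable satisfies $w^ty\le M$. In both problems, $T$ is part of the input.

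Both problems lie in NP by the usual integrality argument. Given a timetable, fix the integers $p_a$ with $x_a=\pi_j-\pi_i+Tp_a$. The inequalities $\ell\le x\le u$ and $0\le\pi\le T$ then form a totally unimodular system in $\pi$ with integral right-hand side. Hence $w^ty$ has an integral minimizer (Schrijver, 1986, Chapter 19), and its residues modulo $T$ are a certificate.

### 2.2 Prescribing differences

**Definition 2.3** A *difference system* consists of a directed graph $K$, a period time $T$, and an explicitly listed nonempty set $D_{ij}\subseteq\{0,\dots,T-1\}$ for each arc $ij$ of $K$. A *solution* is a vector $\pi\in[0,T)^{V(K)}$ with $[\pi_j-\pi_i]_T\in D_{ij}$ for all arcs $ij$.

**Definition 2.4** The *network* $G$ of a difference system arises from $K$ as follows. For each arc $ij$, write $D_{ij}=\{d_1<\dots<d_m\}$ and put $d_0:=d_m-T$. Replace $ij$ by $m$ parallel activities with

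$$
\ell_s:=d_s,\qquad u_s:=d_{s-1}+T,\qquad w_s:=d_s-d_{s-1},\qquad s=1,\dots,m.
$$

Finally, set $M:=T\sum_{ij\in A(K)}\max D_{ij}-w^t\ell$.

Thus the $s$th activity excludes the open gap between $d_{s-1}$ and $d_s$, and its weight is the length of that gap. The construction takes polynomial time.

**Lemma 2.5** *For $\pi\in[0,T)^{V(K)}$, the following are equivalent:*

1. *$\pi$ solves the difference system.*
2. *$\pi$ is a periodic timetable for $(G,T,\ell,u)$.*
3. *$\pi$ is a periodic timetable for the reduced instance $(G,T,\ell,\ell+T-1,w)$, and $w^ty\le M$.*

*Proof* Fix an arc $ij$ of $K$, and let $z\in[d_0,d_m)$ be congruent to $\pi_j-\pi_i$ modulo $T$. Choose $h$ with $d_{h-1}\le z<d_h$, and put $\varepsilon_{ij}:=z-d_{h-1}\ge0$. Since $d_0,\dots,d_{m-1}$ represent $D_{ij}$ modulo $T$, statement 1 says that all $\varepsilon_{ij}$ vanish.

The tension $x_s$ is the representative of $z$ in $[d_s,d_s+T)$, so

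$$
x_s=\begin{cases} z & \text{if } s<h,\\ z+T & \text{if } s\ge h.\end{cases}
$$

For $s<h$ we have $x_s<d_0+T\le u_s$, and for $s>h$ we have $x_s<d_h+T\le u_s$. The remaining tension is $x_h=u_h+\varepsilon_{ij}$. Hence 1 and 2 are equivalent.

The weights telescope:

$$
\sum_{s=1}^m w_sx_s=z\,(d_m-d_0)+T\,(d_m-d_{h-1})=T\,(d_m+\varepsilon_{ij}).
$$

Summing over the arcs of $K$ and subtracting $w^t\ell$ gives

$$
w^ty=M+T\sum_{ij\in A(K)}\varepsilon_{ij}. \tag{1}
$$

Therefore 3 implies 1. Conversely, 1 yields $w^ty=M$ and, by 2, also $x\le u\le\ell+T-1$. □

## 3 Parameters

We use the standard notions of parameterized reduction and W[1]-hardness (Downey & Fellows, 1995). All graph parameters ignore the directions of arcs. The three widths are defined as follows (Robertson & Seymour, 1991; Seymour & Thomas, 1994).

- A *tree decomposition* is a tree whose nodes carry *bags* of events. The ends of each activity must share a bag, and the bags containing any given event must form a nonempty subtree. Its width is the largest bag size minus one.
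- A *branch decomposition* is a tree with inner degrees 3 whose leaves are the activities. Each tree edge splits the activities into two classes. The width is the largest number of events incident with both classes of such a split.
- A *carving decomposition* is a tree with inner degrees 3 whose leaves are the events. Each tree edge splits the events into two classes. The width is the largest number of activities between the classes of such a split.

The respective minimum widths are the *treewidth* $\mathrm{tw}(G)$, the *branchwidth* $\mathrm{bw}(G)$, and the *carvingwidth* $\mathrm{cw}(G)$. The *vertex cover number* is the least number of events meeting all activities. The *diameter* is the largest distance between two events.

## 4 Hardness results

### 4.1 Para-NP-hardness

#### 4.1.1 Reducing PARTITION

Given positive integers $c_1,\dots,c_r$ with $r\ge2$, the PARTITION problem asks for signs $\sigma_i\in\{-1,1\}$ with $\sum_i\sigma_ic_i=0$. It is NP-complete (Karp, 1972; Garey & Johnson, 1979, SP12).

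**Definition 4.1** Put $T:=2\sum_ic_i+1$ and $n:=2r$. The difference system $S(c)$ is defined on the directed cycle $1\to2\to\dots\to n\to1$. For $i=1,\dots,r$, the arc leaving $2i-1$ carries the set $\{c_i,T-c_i\}$, and the arc leaving $2i$ carries $\{0\}$.

The network of $S(c)$ is therefore the following ring, in which every event has degree 3:

$$
1\rightrightarrows2\to3\rightrightarrows4\to\cdots\to n-1\rightrightarrows n\to1 .
$$

**Lemma 4.2** *The system $S(c)$ is solvable if and only if the* PARTITION *instance is.*

*Proof* Differences prescribed along a directed cycle are realized by some $\pi$ exactly when their sum is $0$ modulo $T$. Here the available sums are, modulo $T$, the numbers $\sum_i\sigma_ic_i$. These have absolute value less than $T$, so they vanish modulo $T$ only if they equal $0$. □

#### 4.1.2 Treewidth, branchwidth and carvingwidth

**Lemma 4.3** *The network $G$ of $S(c)$ has $\mathrm{tw}(G)=\mathrm{bw}(G)=2$ and $\mathrm{cw}(G)=3$.*

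*Proof* The bags $\{i,i+1,n\}$ for $i=1,\dots,n-2$, arranged along a path, form a tree decomposition of width 2.

For the other two widths, take the caterpillar with inner degrees 3 and leaves $1,\dots,n$ in this order. Each of its edges splits off a single leaf or a segment $\{1,\dots,i\}$.

First let leaf $i$ stand for event $i$. A single event meets three activities. A segment is joined to the remaining events by the one activity from $n$ to $1$ and at most two from $i$ to $i+1$. This is a carving decomposition of width 3.

Now let leaf $i$ stand for the activities leaving event $i$, attaching two new leaves to it if there are two such activities. Every tree edge then splits off one activity or all activities along a subpath of the ring. Either set shares only its two end events with the other activities. This is a branch decomposition of width 2.

No smaller widths are possible: $G$ contains a cycle of length $n\ge4$, and a tree edge at a leaf has width 2 in every branch decomposition and width 3 in every carving decomposition. □

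The system $S(c)$ is computable in polynomial time, so Lemmas 2.5, 4.2 and 4.3 prove:

**Theorem 4.4** *With numbers encoded in binary, $T$-PESP-FEASIBILITY and $T$-RPESP-OPTIMALITY are NP-complete on networks that simultaneously have treewidth 2, branchwidth 2, and carvingwidth 3.*

**Remark 4.5** Nachtigall's transformation produces unit weights, at the price of carvingwidth 6. Our weights can be of order $T$. The theorems of Lindner and Reisch, like Theorem 4.4, are stated without any restriction on the weights.

### 4.2 W[1]-hardness

#### 4.2.1 Reducing CLIQUE

Given a simple graph $H$ and a number $k$, the CLIQUE problem asks for $k$ pairwise adjacent vertices. It is W[1]-hard with parameter $k$ (Downey & Fellows, 1995). Let $V(H)=\{0,\dots,N-1\}$. Discarding trivial instances, we assume that $H$ has an edge and that $1\le k\le N$.

**Definition 4.6** Put $T:=N^2$. The difference system $S(H,k)$ has the vertices $o,a_1,\dots,a_k,b_1,\dots,b_k$. For all $i,j\in\{1,\dots,k\}$, it has the arcs $a_io$, $ob_j$ and $a_ib_j$, with

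$$
D_{a_io}:=V(H),\qquad D_{ob_j}:=\{Nq\mid q\in V(H)\},
$$

$$
D_{a_ib_j}:=\begin{cases}\{p+Np\mid p\in V(H)\}&\text{if } i=j,\\ \{p+Nq\mid p,q\text{ adjacent in }H\}&\text{if } i\ne j.\end{cases}
$$

**Lemma 4.7** *The system $S(H,k)$ is solvable if and only if $H$ has a clique of size $k$.*

*Proof* The conditions on the arcs at $o$ say that

$$
[\pi_o-\pi_{a_i}]_T=p_i\quad\text{and}\quad[\pi_{b_j}-\pi_o]_T=Nq_j
$$

for some vertices $p_1,\dots,p_k,q_1,\dots,q_k$ of $H$. As these arcs form a star, every choice of vertices is realized by some $\pi$. Adding the two equations gives $[\pi_{b_j}-\pi_{a_i}]_T=p_i+Nq_j$, the number with digits $p_i$ and $q_j$ in base $N$. Digits are unique, so the remaining conditions say exactly that $p_i=q_i$ for all $i$ and that $p_i$ is adjacent to $q_j=p_j$ for all $i\ne j$. Such a choice exists precisely when $H$ has a clique of size $k$. □

#### 4.2.2 Vertex cover number and related parameters

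**Theorem 4.8** *$T$-PESP-FEASIBILITY and $T$-RPESP-OPTIMALITY are W[1]-hard with respect to vertex cover number, treewidth, branchwidth, or diameter, even if all numbers are encoded in unary. If parallel activities are allowed, the same holds with respect to the number of events.*

*Proof* Apply Lemmas 2.5 and 4.7. The network of $S(H,k)$ has $O(k^2N^2)$ activities, its bounds and weights are at most $2N^2$, and $0\le M\le(k^2+2k)N^4$. It can thus be written in unary in polynomial time. It is connected and has $2k+1$ events, so each of the listed parameters is at most $2k+1$. □

The last assertion does not conflict with the $O^*(2^{n-1}n^{n-2})$ algorithm for $n$ events in Lindner and Reisch (2022, Lemma 2.8). Its bound $n^{n-2}$ on the number of spanning trees presupposes a simple graph.

**Remark 4.9** Apart from that last assertion, Theorems 4.4 and 4.8 also hold on simple graphs, by a subdivision as in Lindner and Reisch (2022, Remark 4.8). Replace each activity $a$ from $i$ to $j$, one at a time, by a path $i\to v\to j$. The first half inherits the data of $a$. The second half gets weight $w_a$ and bounds $[0,0]$, or $[0,T-1]$ in the reduced case.

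Solutions extend by $\pi_v:=\pi_j$. Conversely, this equation is forced in the feasibility problem. In the reduced problem, the inequality $[\alpha+\beta]_T\le[\alpha]_T+[\beta]_T$ shows that the restriction of a solution to the old events has $w^ty\le M$. By (1), it solves the difference system.

To update the decompositions, attach the bag $\{i,v,j\}$ to a bag containing $i$ and $j$, split the leaf $a$ into its two halves, and split the leaf $i$ into $i$ and $v$, respectively. This preserves the width bounds used above. In the network of $S(H,k)$, the $2k+1$ old events remain a vertex cover, and the diameter is at most 6.

## 5 Conclusion

The hardness of PESP on networks of small width follows from one fact: parallel activities can prescribe any finite set of time differences, through their bounds or through the objective. A cycle of such conditions expresses PARTITION, and $2k+1$ events suffice to express CLIQUE. The hardness of these two problems and the integrality of totally unimodular systems are the only results imported into the proofs.

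Since both PESP variants are solvable in polynomial time for carvingwidth at most 2 (Lindner & Reisch, 2022, Remark 4.18), the value 3 in Theorem 4.4 is best possible for both unless P = NP. The algorithms and the bounds for line networks in that paper are independent of its hardness results and are not reproved here.
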